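# On Choosing Minisum Committees in the Presence of Few Outliers: A Conditional Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the minisum score of a committee can be approximated when a fraction $\eta$ of the votes may be discarded as outliers. For $n$ votes and $m$ candidates, Dey, Misra and Narahari gave a $(1+\varepsilon)$-approximation running in time $n^{O(\log m/\varepsilon^2)}$, and asked for improvements or lower bounds. We show that this running time suffices for the factor $1+\varepsilon\eta$, and that polynomial time suffices for $1+(2+\varepsilon)\eta$.

Our main result is that the constant $2$ is optimal under the Satisfiability Hypothesis. With $N=n+m$, this hypothesis rules out the factor $1+(2-\varepsilon)\eta$ in time $N^{(\log N)^{2/3-\varepsilon}}$. The Strongish Planted Clique Hypothesis rules it out in time $N^{o(\log N)}$, which matches the algorithm.

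The first lower bound rests on a new reduction from 3-SAT to a gap version of Biclique. This reduction also gives the exponent $2/3$ for approximating Densest $k$-Subgraph within any constant factor, again under the Satisfiability Hypothesis. Earlier analyses correspond to the exponents $1/3$ and $1/2$.

## 1 Introduction

In an approval election, each vote is a set of candidates. The *minisum* rule selects a committee of a prescribed size whose total Hamming distance from the votes is smallest. Such a committee is easy to find: it consists of the candidates with the most approvals. Dey, Misra and Narahari [8] allowed $\overline n$ of the $n$ votes to be discarded as *outliers*, and showed that the problem then becomes hard. They gave a quasi-polynomial time approximation scheme, and left open whether their approximation results can be improved or matched by lower bounds.

**Motivation.** One expects the fraction $\eta=\overline n/n$ of outliers to be small. In that case a factor of $1+\varepsilon$ says little. The ordinary minisum committee, chosen with no regard to outliers, is already within a factor
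$$\frac{1}{1-2\eta}=1+2\eta+O(\eta^2)$$
of the optimum. An algorithm that looks for outliers should improve on this guarantee. We therefore ask for which constants $c$ the factor $1+c\eta$ can be achieved efficiently.

**Our Framework.** Every $c>0$ turns out to be achievable in quasi-polynomial time, so NP-hardness is not to be expected. The Exponential Time Hypothesis, once the usual tool in this situation, was refuted in 2026 (see [14]). We use the weaker Satisfiability Hypothesis (SH) of Stearns and Hunt [16]. For a tight bound we use an average-case assumption, the Strongish Planted Clique Hypothesis (SPCH) [13]. Both are stated in Section 2.

### 1.1 Our Contributions

We consider the following problem, and write $N=n+m$.

> **Minisum-Outliers**
>
> **Input:** A multiset $\mathcal V$ of $n$ votes over $m$ candidates, a committee size $m^*$, and a number $\overline n<n$.
>
> **Task:** Find a committee $\mathcal X$ of size $m^*$ and a collection $\mathcal V^*\subseteq\mathcal V$ of $n^*=n-\overline n$ votes minimizing $\sum_{\mathcal S\in\mathcal V^*}|\mathcal S\triangle\mathcal X|$.

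The upper bounds follow from short sampling arguments.

**Theorem 1.** *For every $0<\varepsilon\le1$, Minisum-Outliers has deterministic approximation algorithms with*

1. *factor $1+(2+\varepsilon)\eta$ and running time $n^{O(1/\varepsilon^2)}m^{O(1)}$;*
2. *factor $1+\varepsilon\eta$ and running time $n^{O(\log m/\varepsilon^2)}m^{O(1)}$.*

Our main result shows that the jump in running time at $c=2$ is necessary, under either hypothesis.

**Theorem 2.** *Fix $0<\varepsilon<2/3$. Even on elections with $\eta\le\varepsilon$, no $(1+(2-\varepsilon)\eta)$-approximation algorithm for Minisum-Outliers runs*

1. *in time $N^{(\log N)^{2/3-\varepsilon}}$, assuming SH;*
2. *in time $N^{o(\log N)}$, assuming SPCH.*

Thus, to first order in $\eta$, ignoring the outliers gives the best guarantee available in polynomial time. Under SPCH, any improvement of the constant $2$ needs the logarithmic exponent of the scheme of [8].

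The threshold is caused by the prescribed size of the committee. It disappears when that constraint is dropped.

**Proposition 1.** *If the committee may have any size and $\eta\le1/5$, then for every $0<\varepsilon\le 1$ the factor $1+\varepsilon\eta$ can be achieved in time $n^{O(1/\varepsilon^2)}m^{O(1)}$.*

Most of the work for Theorem 2 goes into the following problem. Here $e(A,B)$ counts the edges between $A$ and $B$.

> **Gap-Biclique$(\delta)$**
>
> **Input:** A bipartite graph $G=(L,R,E)$ with $|G|$ vertices, and integers $1\le k_1<|L|$ and $1\le k_2\le|R|$.
>
> **Question:** Is the maximum of $e(A,B)$, over $A\subseteq L$ and $B\subseteq R$ of sizes $k_1$ and $k_2$, equal to $k_1k_2$ (yes) or at most $\delta k_1k_2$ (no)?

**Theorem 3.** *Assume SH, and fix $0<\delta<1$ and $\varepsilon>0$. Then Gap-Biclique$(\delta)$ cannot be solved in time $|G|^{(\log|G|)^{2/3-\varepsilon}}$.*

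### 1.2 Related Work

Without the size constraint, our problem is binary Consensus String with Outliers. Boucher, Lo and Lokshtanov [5] gave a polynomial time approximation scheme for it by sampling non-outliers, and ruled out an efficient scheme unless $\mathsf{FPT}=\mathsf{W}[1]$. Our algorithms adapt the sampling arguments of [5, 8]. The extra factor $\eta$ comes from sampling the outliers instead. Approximation factors that depend on the number of outliers also arise in strategyproof facility location [7].

Gap-Biclique$(\delta)$ can be solved in time $|G|^{O(\log|G|)}$ for fixed $\delta$ [4]. Worst-case lower bounds for dense problems of this kind use birthday repetition [1]. A formula with $\nu$ clauses is turned into a graph whose vertices are lists of about $a$ literals, so the graph has $2^{\tilde O(a)}$ vertices. In the unsatisfiable case, subgraphs of the relevant size have density at most $e^{-\Lambda}$. Table 1 compares the bounds on $\Lambda$.

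| | $\Lambda$, up to logarithmic factors | $a$ needed for small density | exponent of $\log\lvert G\rvert$ |
|---|---|---|---|
| Manurangsi [12] | $a^4/\nu^3$ | $\nu^{3/4}$ | $1/3$ |
| Popa [15] | $a^3/\nu^2$ | $\nu^{2/3}$ | $1/2$ |
| Lemma 7 below | $a^{5/2}/\nu^{3/2}$ | $\nu^{3/5}$ | $2/3$ |

*Table 1. The last column is the exponent that each bound corresponds to in a statement like Theorem 3. The results of [12, 15] concern the Boolean birthday graph, which is not bipartite, and [15] is stated as a combinatorial bound. Our graph is different.*

Braverman, Ko, Rubinstein and Weinstein [6] reach the exponent $1$, but only for density $1$ versus $1-\varepsilon_0$, for some small $\varepsilon_0$, in non-bipartite graphs. The threshold $2$ needs a bipartite instance whose additive gap in density is close to $1$. For the same reason, hardness results on sparse graphs, such as [11], do not apply.

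We borrow several ideas. Entropy arguments for birthday graphs appear in [6]. Conditioning on a random prefix to reduce correlation is standard [3]. Random sign matrices are a classical way to embed $\ell_2$ into $\ell_1$, and the hardness proof of [5] also analyzes sums of random signs. Golowich [10] uses Hadamard-like sign vectors to gain a square root in reductions to Nash equilibria and free games. The bound under SPCH uses graph products, as in [2, 13].

## 2 Preliminaries

**Approval Voting.** For a collection $\mathcal W$ of votes, let $h(\mathcal W,\mathcal X)=\sum_{\mathcal S\in\mathcal W}|\mathcal S\triangle\mathcal X|$. Let $s_{\mathcal W}(c)$ be the number of votes in $\mathcal W$ that approve $c$. For a committee $\mathcal X$ of size $m^*$,
$$h(\mathcal W,\mathcal X)=\sum_{\mathcal S\in\mathcal W}|\mathcal S|+|\mathcal W|\,m^*-2\sum_{c\in\mathcal X}s_{\mathcal W}(c).\tag{1}$$
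The *cost* of a committee is the sum of its $n^*$ smallest distances to the votes, and OPT is the minimum cost. A *top committee* for a function $f$ consists of $m^*$ candidates with the largest values of $f$.

**Algorithmic Terminology.** SH states that, for every $\varepsilon>0$, no deterministic algorithm decides the satisfiability of CNF formulas of length $\ell$ in time $O(2^{\ell^{1-\varepsilon}})$. Our lower bounds under SH accordingly concern deterministic algorithms. We use the following consequence of Dinur's PCP theorem [9].

**Fact 1** ([14, Corollary 5.1]). *Assume SH. There is a constant $0<\xi<1/2$ such that, for every $\varepsilon>0$, no $O(2^{\nu^{1-\varepsilon}})$ time algorithm distinguishes satisfiable 3-CNF formulas with $\nu$ clauses from those in which every assignment violates at least $2\xi\nu$ clauses.*

We call a formula of either kind a *gap formula*.

SPCH [13] states that, for some constant $0<\zeta<1/2$, no $v^{o(\log v)}$ time algorithm distinguishes, with probability at least $2/3$, the random graph $G(v,1/2)$ from the same graph with a planted clique of size $\lceil v^\zeta\rceil$.

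**Entropy.** Entropy $H$ and mutual information $I$ use natural logarithms. Besides the chain rule and subadditivity, we use two standard inequalities.

- **(E1)** For nonnegative weights $w$ that are positive on the support of $X$, we have $H(X)\le-\mathbb E\ln w(X)+\ln\sum_x w(x)$. This is Gibbs' inequality.
- **(E2)** If an event has probability $0$ under the joint law of $(X,Y)$ and probability $p$ under the product of the marginals, then $I(X;Y)\ge-\ln(1-p)\ge p$. This is the data processing inequality for relative entropy.

## 3 Approximation Algorithms

Fix an optimal solution $(\mathcal X^*,\mathcal V^*)$, and write $s=s_{\mathcal V}$ and $s^*=s_{\mathcal V^*}$. We first show that it suffices to estimate $s^*$.

**Lemma 1.** *Let $0\le\rho<1$, and let $\mathcal X$ be a top committee for $f$. Suppose that either*

- *(a) all the numbers $f(c)-s^*(c)$ lie in an interval of length $\rho n^*$, or*
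- *(b) $\|f-s^*\|_2^2\le\rho^2n^*\,\mathrm{OPT}/4$.*

*Then $\mathcal X$ has cost at most $\frac{1+\rho}{1-\rho}\mathrm{OPT}$. For $\rho\le1/3$, this is at most $(1+3\rho)\mathrm{OPT}$.*

*Proof.* Let $Z=h(\mathcal V^*,\mathcal X)$, which is at least the cost of $\mathcal X$. Let $g=\mathbf 1_{\mathcal X^*}-\mathbf 1_{\mathcal X}$. Since $f\cdot g\le0$, equation (1) gives
$$Z-\mathrm{OPT}=2\,s^*\cdot g\le2\,(s^*-f)\cdot g.$$
The vector $g$ has equally many entries $+1$ and $-1$. So in case (a), the right side is at most $\rho n^*|\mathcal X\triangle\mathcal X^*|$. In case (b), it is at most $\rho\sqrt{\mathrm{OPT}\cdot n^*|\mathcal X\triangle\mathcal X^*|}$ by the Cauchy–Schwarz inequality.

The triangle inequality gives $n^*|\mathcal X\triangle\mathcal X^*|\le Z+\mathrm{OPT}$. Hence $Z-\mathrm{OPT}\le\rho(Z+\mathrm{OPT})$ in both cases. ∎

If $\eta<1/2$, we may take $f=s$ and $\rho=\overline n/n^*$ in case (a). This shows that the ordinary minisum committee is a $1/(1-2\eta)$-approximation.

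*Proof of Theorem 1.* For a sequence of $r$ votes, let $p(c)$ be the fraction of them that approve $c$. The algorithm tries all $n^r$ sequences, and for each one computes top committees for $n^*p$ and for $s-\overline np$. It also computes a top committee for $s$. It returns the cheapest committee found, together with the $n^*$ closest votes.

For part 1, take $\rho=\varepsilon/9$ and $r=\lceil4/\rho^2\rceil$. If $\eta\le\varepsilon/6$, the top committee for $s$ suffices, since then $1/(1-2\eta)\le1+(2+\varepsilon)\eta$. Otherwise, draw $r$ independent uniform votes from $\mathcal V^*$. As $\mathrm{OPT}\ge\sum_c\min\{s^*(c),n^*-s^*(c)\}$, we have
$$\mathbb E\,\|n^*p-s^*\|_2^2=\frac1r\sum_c s^*(c)\,(n^*-s^*(c))\le\frac{n^*\,\mathrm{OPT}}r.$$
So some sequence satisfies case (b) of Lemma 1. The resulting factor is $1+\varepsilon/3\le1+2\eta$.

For part 2, we may assume $\overline n\ge1$. Take the least integer $r>72\ln(2m)/\varepsilon^2$, and let $\mathcal W$ be the smaller of $\mathcal V^*$ and $\mathcal V\setminus\mathcal V^*$. Note that $|\mathcal W|\le2\eta n^*$. By Hoeffding's inequality and a union bound, some sequence of $r$ votes from $\mathcal W$ satisfies
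$$\bigl|\,|\mathcal W|\,p(c)-s_{\mathcal W}(c)\bigr|\le\varepsilon|\mathcal W|/12\qquad\text{for all }c.$$
One of $n^*p$ and $s-\overline np$ is therefore within $\varepsilon\eta n^*/6$ of $s^*$ in every coordinate. Case (a) of Lemma 1 applies with $\rho=\varepsilon\eta/3$. ∎

The proof of Proposition 1 is similar, and is given in the Appendix.

## 4 Hardness of Approximation

### 4.1 From Bicliques to Elections

We build an election in which all serious candidates are tied. The committee is then decided by the approvals that the outliers take away.

**Lemma 2.** *Fix $0<\delta<1/2$. Gap-Biclique$(\delta)$ reduces in polynomial time to approximating Minisum-Outliers within the factor $1+(2-4\delta)\eta$ on elections with $\eta\le\delta$.*

*Proof.* Let $(L,R,E,k_1,k_2)$ be an instance. Put $M=|R|+2k_2+2$ and $T=|L|M+|E|$. The candidates are the vertices of $R$ and some dummies. The votes are as follows.

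- For each $u\in L$ there is a *long* vote. It approves the non-neighbors of $u$ in $R$, and enough dummies of its own to have size exactly $M$.
- For each edge $(u,c)\in E$ there is a vote $\{c\}$.
- There are $\lceil T/\delta\rceil$ empty votes.

Set $m^*=k_2$ and $\overline n=k_1$. The total number of approvals is $T\le\delta n$, and in particular $\eta\le\delta$. Each candidate in $R$ has exactly $|L|$ approvals.

A long vote is at distance at least $k_2+2$ from every committee, and any other vote is at distance at most $k_2+1$. So the outliers of an optimal solution are the long votes of some $A\subseteq L$ with $|A|=k_1$.

After these votes are removed, a candidate $c\in R$ keeps $|L|-k_1+e(A,\{c\})\ge1$ approvals, while a dummy has at most one. We may thus take the committee to be a set $B\subseteq R$. By (1), its score is $t_0-2e(A,B)$, where
$$t_0=T-k_1M+n^*k_2-2k_2(|L|-k_1)\le(1+\delta)nk_2.$$
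Let $t=t_0-2k_1k_2$.

In a yes-instance, $\mathrm{OPT}=t$. The approximation algorithm then returns a score of at most
$$t+(2-4\delta)\frac{k_1}{n}\,t\;\le\;t+(2-4\delta)(1+\delta)k_1k_2\;<\;t+2(1-\delta)k_1k_2.$$
In a no-instance, $\mathrm{OPT}\ge t+2(1-\delta)k_1k_2$. The returned score therefore tells the two cases apart. ∎

### 4.2 From Formulas to Bicliques

The vertices of our graph will be lists of literals, adjacent when they have no literal in common. Every partition of the literals into two halves gives a biclique. We need the partitions that come from satisfying assignments to give larger bicliques than all others.

To this end we divide the formula into blocks of $d$ clauses. A left vertex picks one pair of literals from each block, and a dense sign matrix determines how many copies of each pair are available. A satisfying assignment gains a factor $1+\Omega(d^{-1/2})$ per block over what is possible for an unsatisfiable formula. The corresponding gain per literal in [12] is $1+\Omega(1/d)$. We then use entropy to convert this gain into a bound on the density.

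We start with a standard property of random sign matrices, proved in the Appendix.

**Lemma 3.** *For every $\kappa>0$ there is an integer $K$ such that the following holds for all large $D$, with $w=2KD$. In time $2^{O(D^2)}$ one can find $\Gamma\in\{\pm1\}^{D\times w}$ such that every $z\in\{0,\pm1\}^D$ with $k$ nonzero entries satisfies*
$$\Bigl|\tfrac1w\|z^{\mathsf T}\Gamma\|_1-\sqrt{2k/\pi}\Bigr|\le\kappa\sqrt D.$$

We will encode a formula by $W\times W$ sign matrices $M_1,\dots,M_a$. The matrix $M_i$ has row set $U_i$ and column set $U_i'$. These $2a$ sets are disjoint, their union is $\Omega$, and their elements are called *slots*. Each slot is labeled by a literal, and many slots may have the same label. For $f,g:\Omega\to\mathbb R$, define
$$\langle f,g\rangle_i=\frac1{W^2}\sum_{u\in U_i}\sum_{u'\in U_i'}M_i(u,u')\,f_u\,g_{u'}.$$
A *fractional assignment* is a map $\sigma$ from literals to $[-1,1]$ with $\sigma(\neg\ell)=-\sigma(\ell)$. An *assignment* takes only the values $+1$ (true) and $-1$ (false). Through the labels, we regard $\sigma$ as a function on $\Omega$.

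**Lemma 4.** *Let $\kappa=\xi/25$. There is a constant $d_0$ with the following property. Given a gap formula with $\nu$ clauses and an integer $d_0\le d\le\nu$, put $a=\lceil\nu/d\rceil$ and $\beta=(6d)^{-1/2}$. In time $2^{O(d^2)}\nu^{O(1)}$ one can compute a rational $\tau\in[0,1]$ and labeled matrices as above, with $W=\Theta(d)$, such that:*

- *(a) The rows of each $M_i$ are matched in pairs with complementary labels and opposite entries. So are the columns.*
- *(b) $|\langle f,g\rangle_i|\le\beta\|f\|_\infty\|g\|_\infty$ for all $f$, $g$ and $i$.*
- *(c) If the formula is satisfiable, some assignment has $\langle\sigma,\sigma\rangle_i\ge\tau$ for every $i$.*
- *(d) Otherwise, every fractional assignment has $\frac1a\sum_i\langle\sigma,\sigma\rangle_i\le\tau-\kappa\beta$.*

*Proof.* Repeat literals so that each clause has exactly three. Repeat clauses so that there are $ad\le2\nu$ of them. In the unsatisfiable case, every assignment now violates at least $\xi ad$ clauses.

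We first apply the usual not-all-equal gadget. Introduce a variable $v_0$, and a variable $v_C$ for each clause $C=\ell_1\vee\ell_2\vee\ell_3$. Associate with $C$ the six pairs of literals contained in the triples $(\ell_1,\ell_2,v_C)$ and $(\neg v_C,\ell_3,v_0)$. A pair is *split* if its literals have different values. Each triple has zero or two split pairs.

Negating all variables does not change which pairs are split, so we may assume that $v_0$ is false. If $C$ is satisfied, a suitable value of $v_C$ splits four pairs. If $C$ is violated, at most two pairs are split.

Divide the clauses into $a$ blocks of size $d$. Each block has $D=6d$ pairs. Let $q_i$ be the number of split pairs in block $i$. In the satisfiable case, some assignment has $q_i=4d$ for all $i$. In the unsatisfiable case, every assignment has $\frac1a\sum_iq_i\le(4-2\xi)d$.

Take $\Gamma$ from Lemma 3 and put $W=2w=4KD$. We build $M_i$ by giving each slot a label and a sign.

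- For the $e$-th pair $(\ell,\ell')$ of block $i$, create $K$ rows of each of the kinds $(\ell,+)$, $(\neg\ell,-)$, $(\ell',-)$ and $(\neg\ell',+)$.
- For each $j\le w$, introduce a new variable $v_{ij}$, and create the columns $(v_{ij},+)$ and $(\neg v_{ij},-)$.
- The entry in a row of $e$ and a column of $j$ is $\Gamma_{ej}$ times the product of the two signs.

Property (a) is immediate. Given $f$ and $g$, let $z_e$ be the signed average of $f$ over the rows of $e$, and let $t_j$ be the signed average of $g$ over the columns of $j$. Then
$$\langle f,g\rangle_i=\frac{z^{\mathsf T}\Gamma t}{Dw}.$$
If $\|f\|_\infty,\|g\|_\infty\le1$, the absolute value is at most $\|z^{\mathsf T}\Gamma\|_1/(Dw)$ with $z\in[-1,1]^D$. This bound is convex in $z$, so Lemma 3 shows that it is at most $(\sqrt{2/\pi}+\kappa)\beta\le\beta$. This proves (b).

For an assignment $f=g=\sigma$, we have $z_e=(\sigma(\ell)-\sigma(\ell'))/2$ and $t_j=\sigma(v_{ij})$. The vector $z$ has exactly $q_i$ nonzero entries. By Lemma 3, the maximum of $\langle\sigma,\sigma\rangle_i$ over the variables $v_{ij}$ is within $\kappa\beta$ of $\beta\sqrt{2q_i/(\pi D)}$.

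Put $c_0=\sqrt{4/(3\pi)}>0.65$, and choose a rational $\tau$ with $O(\log d)$ bits between $(c_0-2\kappa)\beta$ and $(c_0-\kappa)\beta$. Then (c) holds. In the unsatisfiable case, concavity of the square root shows that every assignment has
$$\frac1a\sum_i\langle\sigma,\sigma\rangle_i\le\bigl(c_0\sqrt{1-\xi/2}+\kappa\bigr)\beta\le(c_0-3\kappa)\beta\le\tau-\kappa\beta.$$
No variable labels both a row and a column. So the left side is multilinear in the variables, and the bound extends to fractional assignments. ∎

**The graph.** Fix the constants $\alpha=\kappa/24$ and $Q=\lceil8/\alpha\rceil$. For each block define
$$L_i=\{(u,u',k):\ u\in U_i,\ u'\in U_i',\ k\in\{1,\dots,Q+M_i(u,u')\}\}.$$
The two sides of the graph are
$$L=L_1\times\dots\times L_a,\qquad R=\Omega^a.$$
A vertex *mentions* the labels of all the slots that occur in it. A left vertex and a right vertex are adjacent if no literal is mentioned by both. Finally, put
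$$k_1=\left\lceil\left(\frac{W^2(Q+\tau)}4\right)^a\right\rceil,\qquad k_2=(aW)^a.$$
By Lemma 4(a), $|L|=(QW^2)^a>k_1$.

The analysis needs one elementary inequality. Let $\phi(t)=t-t\ln t$ for $t>0$, and let $\phi(0)=0$.

**Lemma 5.** *Let $x,y\ge0$ and $0<\omega\le1$. Put $P=1$ if $y\le1/10$, and $P=0$ otherwise. Put $\Delta=\max\{0,|x-P|-\alpha\}$. Then*
$$\phi(x)+\phi(y)-1+\frac\alpha2\Delta\;\le\;\omega+10\Bigl(1+\ln\frac1\omega\Bigr)xy.$$

*Proof.* The function $\phi$ is concave, with $\phi'(t)=-\ln t$ and maximum $\phi(1)=1$. Its tangent at $\omega$ gives $\phi(t)\le\omega+t\ln(1/\omega)$. We consider three cases.

*Case $y>1/10$.* Here $\phi(y)\le1$ and $\Delta\le x$. The left side is at most $\omega+(1+\ln(1/\omega))x$, and $x\le10xy$.

*Case $y\le1/10\le x$.* We have $|\phi'|\ge\alpha/2$ outside $[1-\alpha,1+\alpha]$, so $\phi(x)\le1-\alpha\Delta/2$. The left side is therefore at most $\phi(y)\le\omega+y\ln(1/\omega)$, and $y\le10xy$.

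*Case $x,y\le1/10$.* Here $\phi(x),\phi(y)\le\phi(1/10)<1/3$ and $\alpha\Delta/2<1/3$. The left side is negative. ∎

The next lemma is the main step. It compares a random left vertex with a single random slot. Put
$$\gamma=\frac{\kappa\beta}{8Q}=\Theta(d^{-1/2}),\qquad\lambda=10\Bigl(1+\ln\frac4\gamma\Bigr)=\Theta(\log d).$$

**Lemma 6.** *Suppose that the gap formula is unsatisfiable. Let $S\in L$ and $Y\in\Omega$ be jointly distributed so that $S$ never mentions the label of $Y$. Then*
$$\frac{H(S)}a+2H(Y)\le\ln\frac{W^2(Q+\tau)}4+2\ln(aW)-\gamma+\lambda W\,I(S;Y).$$

*Proof.* For a slot $u$ with label $\ell$, define
$$x_u=\frac W2\Pr[u\text{ occurs in }S],\qquad y_u=aW\cdot\frac{\Pr[Y\text{ has label }\ell]}{\text{number of slots with label }\ell}.$$
Then $x$ has average $1/2$ on each $U_i$ and each $U_i'$, and $y$ has average $1/2$ on $\Omega$. Below, $\mathbb E_\Omega$ denotes the average over $\Omega$, and similarly for other sets of slots.

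*Step 1: Entropy.* Consider a distribution on a set of size $2k$ that gives $u$ the probability $x_u/k$. Its entropy equals $\ln k+2\,\mathbb E_u\phi(x_u)-1$. Averaging the law of $Y$ within each label does not decrease its entropy, so
$$H(Y)\le\ln(aW)+2\,\mathbb E_\Omega\phi(y)-1.$$

Let $S_i\in L_i$ be the $i$-th coordinate of $S$, and let $p$ and $p'$ be the laws of its two slots. Apply (E1) to $S_i$, giving $(u,u',k)$ the weight $p(u)p'(u')$. The total weight is $Q+\mu_i$, where $\mu_i=4\langle x,x\rangle_i$. Hence
$$H(S_i)\le H(p)+H(p')+\ln(Q+\mu_i)=\ln\frac{W^2}4+4\,\mathbb E_{U_i\cup U_i'}\phi(x)-2+\ln(Q+\mu_i).$$

We have $H(S)\le\sum_iH(S_i)$, and $\ln(Q+\mu_i)\le\ln(Q+\tau)+(\mu_i-\tau)/(Q+\tau)$. Writing $\mu=\frac1a\sum_i\mu_i$, we obtain
$$\frac{H(S)}a+2H(Y)-\ln\frac{W^2(Q+\tau)}4-2\ln(aW)\;\le\;4\,\mathbb E_\Omega[\phi(x)+\phi(y)-1]+\frac{\mu-\tau}{Q+\tau}.\tag{2}$$

*Step 2: Overlap.* For each slot $u$, the vertex $S$ mentions the label of $u$ with probability at least $2x_u/W$. If $S$ and $Y$ were independent, $S$ would thus mention the label of $Y$ with probability at least
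$$\sum_{u\in\Omega}\frac{y_u}{aW}\cdot\frac{2x_u}W=\frac4W\,\mathbb E_\Omega[xy].$$
By (E2), $4\,\mathbb E_\Omega[xy]\le W\,I(S;Y)$.

Define $P_u$ and $\Delta_u$ from $(x_u,y_u)$ as in Lemma 5. That lemma, with $\omega=\gamma/4$, gives
$$4\,\mathbb E_\Omega[\phi(x)+\phi(y)-1]\le-2\alpha\,\mathbb E_\Omega\Delta+\gamma+\lambda W\,I(S;Y).\tag{3}$$

*Step 3: Decoding an assignment.* The value $P_u$ depends only on the label of $u$. So $\sigma(\ell)=P_\ell-P_{\neg\ell}$ defines a fractional assignment. By Lemma 4(a), $4\langle P,P\rangle_i=\langle\sigma,\sigma\rangle_i$.

Let $x'_u$ be the point of $[P_u-\alpha,P_u+\alpha]$ nearest to $x_u$. Then $|x_u-x'_u|=\Delta_u$ and $|x'_u|\le2$. Since the entries of $M_i$ are $\pm1$,
$$\begin{aligned}\langle x,x\rangle_i-\langle x',x'\rangle_i&=\langle x-x',x\rangle_i+\langle x',x-x'\rangle_i\\&\le\tfrac12\,\mathbb E_{U_i}\Delta+2\,\mathbb E_{U_i'}\Delta\;\le\;4\,\mathbb E_{U_i\cup U_i'}\Delta.\end{aligned}$$
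By Lemma 4(b),
$$\langle x',x'\rangle_i-\langle P,P\rangle_i=\langle x'-P,x'\rangle_i+\langle P,x'-P\rangle_i\le3\alpha\beta.$$
Add these two bounds, multiply by four, and average over $i$. Lemma 4(d) then gives
$$\mu\le\tau-\kappa\beta+12\alpha\beta+16\,\mathbb E_\Omega\Delta=\tau-\frac{\kappa\beta}2+16\,\mathbb E_\Omega\Delta.$$
As $8/\alpha\le Q+\tau\le2Q$, it follows that
$$\frac{\mu-\tau}{Q+\tau}\le-2\gamma+2\alpha\,\mathbb E_\Omega\Delta.\tag{4}$$
Substituting (3) and (4) into (2) proves the lemma. ∎

**Lemma 7.** *For $d_0\le d\le\nu$, the graph has $2^{O((\nu/d)\log\nu)}$ vertices and can be built in time $2^{O(d^2+(\nu/d)\log\nu)}$. If the gap formula is satisfiable, the graph has a biclique with $k_1$ left and $k_2$ right vertices. Otherwise, all $A\subseteq L$ and $B\subseteq R$ of sizes $k_1$ and $k_2$ satisfy*
$$e(A,B)\le k_1k_2\exp\left(-\frac{c_1\,\nu}{d^{5/2}\log d}\right),$$
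*where $c_1>0$ depends only on $\xi$.*

*Proof.* The bounds on size and time follow from $|L|=(QW^2)^a$ and $|R|=(2aW)^a$.

In the forward direction, take $\sigma$ from Lemma 4(c). Every left vertex that mentions only true literals is adjacent to every right vertex that mentions only false literals. By Lemma 4(a), half of the slots of each $U_i$ and each $U_i'$ are false. So there are exactly $k_2$ such right vertices. Moreover, the rows and columns of $M_i$ sum to zero. The number of members of $L_i$ with two true slots is therefore
$$\sum_{u,u'}\frac{(1+\sigma_u)(1+\sigma_{u'})}4\bigl(Q+M_i(u,u')\bigr)=\frac{W^2}4\bigl(Q+\langle\sigma,\sigma\rangle_i\bigr)\ge\frac{W^2(Q+\tau)}4.$$
Hence there are at least $k_1$ such left vertices.

In the reverse direction, suppose that the formula is unsatisfiable and that $e(A,B)=k_1k_2\exp(-\Lambda)>0$. Let $(S,T)$ be a uniformly random edge between $A$ and $B$. Then $H(S,T)=\ln k_1+\ln k_2-\Lambda$, while $H(S)\le\ln k_1$ and $H(T)\le\ln k_2$. Consequently,
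$$I(S;T)\le\Lambda,\qquad H(S\mid T)\ge\ln k_1-\Lambda,\qquad H(T)\ge\ln k_2-\Lambda.$$

Write $T=(T_1,\dots,T_a)$. Choose $J\in\{1,\dots,a\}$ uniformly and independently, and put $Y=T_J$ and $Z=(J,T_1,\dots,T_{J-1})$. The chain rule gives
$$I(S;Y\mid Z)=\frac{I(S;T)}a\le\frac\Lambda a,\qquad H(Y\mid Z)=\frac{H(T)}a\ge\ln(aW)-\frac\Lambda a.$$
Also,
$$\frac{H(S\mid Z)}a\ge\frac{H(S\mid T)}a\ge\ln\frac{W^2(Q+\tau)}4-\frac\Lambda a.$$

Since $(S,T)$ is an edge, Lemma 6 applies to $(S,Y)$ conditioned on any value of $Z$. Averaging over $Z$ gives $-3\Lambda/a\le-\gamma+\lambda W\Lambda/a$. Thus
$$\Lambda\ge\frac{\gamma a}{3+\lambda W}.$$
Since $a\ge\nu/d$, $\gamma=\Theta(d^{-1/2})$ and $\lambda W=\Theta(d\log d)$, this is the required bound. ∎

### 4.3 Proofs of the Main Theorems

*Proof of Theorem 3.* We may assume $\varepsilon<2/3$. Given a gap formula with $\nu$ clauses, apply Lemma 7 with $d=\lfloor\nu^{2/5}/\log\nu\rfloor$. In the unsatisfiable case the density is at most $\exp(-c_1\log^{3/2}\nu)$, which is below $\delta$ for large $\nu$.

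The construction takes time $2^{O(\nu^{4/5})}$, and $\log|G|=O(\nu^{3/5}\log^2\nu)$. An algorithm as in the theorem would process this graph in time
$$2^{(\log|G|)^{5/3-\varepsilon}}\le2^{\nu^{1-3\varepsilon/5+o(1)}}.$$
This contradicts Fact 1. ∎

For SPCH we use the following lemma. It is a variant of the product arguments in [2, 13], and we prove it in the Appendix.

**Lemma 8.** *Assume SPCH, and fix $0<\delta<1$. Then Gap-Biclique$(\delta)$ cannot be solved in time $|G|^{o(\log|G|)}$.*

*Proof of Theorem 2.* Apply Lemma 2 with $\delta=\varepsilon/4$. The election has $\eta\le\varepsilon$ and $N=|G|^{O(1)}$.

An algorithm as in part 1 would solve Gap-Biclique$(\delta)$ in time $|G|^{(\log|G|)^{2/3-\varepsilon/2}}$ for large $|G|$, contradicting Theorem 3. An algorithm as in part 2 would solve it in time $|G|^{o(\log|G|)}$, contradicting Lemma 8. ∎

## 5 Concluding Remarks and Future Directions

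Under SH, the factor $1+c\eta$ for Minisum-Outliers is achievable in polynomial time for every $c>2$ and for no $c<2$. Our reduction has two further consequences. The first concerns the disapproval score $\sum_{\mathcal S\in\mathcal V^*}|\mathcal X\setminus\mathcal S|$. It was shown in [8] that deciding whether its optimum is zero is NP-hard.

**Corollary 1.** *Assume SH, and fix $0<\delta<1$ and $\varepsilon>0$. On inputs of size $N$, no algorithm running in time $N^{(\log N)^{2/3-\varepsilon}}$ can*

1. *distinguish elections with optimal disapproval score $0$ from those with optimal score at least $(1-\delta)m^*n^*$; or*
2. *approximate Densest $k$-Subgraph within any fixed constant factor, even on bipartite graphs.*

*Proof.* For part 1 we use the reduction of [8]. The candidates are $R$, each $u\in L$ votes for its neighbors, $n^*=k_1$ and $m^*=k_2$. The score of $(A,B)$ is $k_1k_2-e(A,B)$, and Theorem 3 applies.

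For part 2, start from an instance of Gap-Biclique$(\delta')$. Replace each left vertex by $k_2$ copies and each right vertex by $k_1$ copies, and put $q=k_1k_2$. In a yes-instance, some $2q$ vertices span $q^2$ edges.

In a no-instance, choose at most $q$ vertices on each side. The number of edges they span is bilinear in the fractions of copies chosen. It is therefore maximized when all these fractions are $0$ or $1$, and so is at most $\delta'q^2$. Any $2q$ vertices thus span at most $4\delta'q^2$ edges. The constant $\delta'$ can be taken arbitrarily small. ∎

**Future Directions.** Under SH our exponent is $2/3$, while the algorithm has exponent $1$. We close this gap only under the average-case hypothesis SPCH, and it would be interesting to close it under SH. Our lower bounds also do not address the dependence on $\varepsilon$ in Theorem 1, or the boundary case $c=2$. Finally, the elections of Lemma 2 contain votes of very different sizes. We do not know the threshold when every vote approves exactly $m^*$ candidates.

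## Appendix

This appendix contains the three deferred proofs.

*Proof of Proposition 1.* We may assume $\overline n\ge1$. Fix an optimal solution, and define $s$ and $s^*$ as in Section 3. With no size constraint, $\mathrm{OPT}=\sum_c\min\{s^*(c),n^*-s^*(c)\}$.

Draw $r=\lceil25/\varepsilon^2\rceil$ independent uniform outliers, and let $p(c)$ be the fraction of them that approve $c$. Put $f=s-\overline np$ and $\mathcal X=\{c:f(c)>n^*/2\}$. We always have $|f(c)-s^*(c)|\le\overline n\le n^*/4$. Computing the variance gives $\mathbb E|f(c)-s^*(c)|\le\overline n/(2\sqrt r)$.

If $\mathcal X$ disagrees with the majority of $\mathcal V^*$ on $c$, the extra cost is
$$|2s^*(c)-n^*|\le2|f(c)-s^*(c)|.$$
This can happen only if $|s^*(c)-n^*/2|\le n^*/4$. Each such candidate contributes at least $n^*/4\ge n/5$ to OPT, so there are at most $5\,\mathrm{OPT}/n$ of them.

The expected extra cost is therefore at most $5\eta\,\mathrm{OPT}/\sqrt r\le\varepsilon\eta\,\mathrm{OPT}$. The algorithm tries all $n^r$ sequences of votes and returns the best result. ∎

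*Proof of Lemma 3.* Let $g(k)$ be the expected absolute value of a sum of $k$ independent uniform signs. Then $g(k)/\sqrt k\to\sqrt{2/\pi}$. So for large $D$, we have $|g(k)-\sqrt{2k/\pi}|\le\kappa\sqrt D/2$ for all $0\le k\le D$.

Choose $\Gamma$ uniformly at random, and fix $z$ with $k$ nonzero entries. The $w$ variables $|(z^{\mathsf T}\Gamma)_j|$ are independent, have mean $g(k)$, and have sub-Gaussian norm $O(\sqrt D)$. By Hoeffding's inequality for sub-Gaussian variables [17, Section 2.6], their average differs from $g(k)$ by more than $\kappa\sqrt D/2$ with probability at most $2\exp(-c_2\kappa^2w)$, for an absolute constant $c_2>0$.

For a large enough constant $K$, this probability is less than $3^{-D}$. A union bound over $z$ shows that a suitable $\Gamma$ exists. We find one by testing all $2^{Dw}$ matrices against all $3^D$ vectors. ∎

*Proof of Lemma 8.* Let $F$ be the planted clique instance, on $v$ vertices. Put $q=\lfloor v^\zeta/2\rfloor$, and let $g$ be a large constant. Both $L$ and $R$ are copies of $V(F)^g$. Two tuples are adjacent if every entry of one is adjacent in $F$ to every entry of the other. Set $k_1=k_2=q^g$.

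If $F$ has a planted clique, two disjoint subsets of it of size $q$ give the required biclique.

Now let $F$ be drawn from $G(v,1/2)$, and put $b=\lceil3\log_2v\rceil$. With probability at least $1-v^{2b}2^{-b^2}=1-o(1)$, the graph $F$ contains no $K_{b,b}$. Assume this, and let $A$ and $B$ have size $q^g$ and edge density $\rho>0$.

Draw $t=\lceil6b/(\zeta g)\rceil$ independent uniform tuples from each of $A$ and $B$. By two applications of Jensen's inequality, all $t^2$ pairs are adjacent with probability at least $\rho^{t^2}$. In that event, the tuples on one of the two sides use fewer than $b$ distinct vertices of $F$. At most $v^bb^{gt}$ sequences of $t$ tuples have this property. For large $v$ we have $b/q\le v^{-\zeta/2}$, and so
$$\rho^{t^2}\le2v^b(b/q)^{gt}\le2v^{-2b}\le v^{-b}.$$

For large $v$ we also have $t\le7b/(\zeta g)$ and $\log_2v\ge b/4$. Hence $\rho\le2^{-\zeta^2g^2/196}$, which is at most $\delta$ for a suitable $g$. Since $|G|=2v^g$, an algorithm running in time $|G|^{o(\log|G|)}$ would contradict SPCH. ∎
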